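# Robust Distributed Nonconvex Optimization with Provable Privacy at the Optimal Communication Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies smooth nonconvex optimization over a network whose agents perturb what they transmit. For smoothness constant $M$ and eigengap $\gamma$, Ou and Lu obtained the rate $\mathcal O(M\gamma^2/T)$ in $T$ communication rounds, and $\mathcal O(M\sqrt\gamma/T)$ with unperturbed Chebyshev inner loops. They require diminishing noise of relative level $\sigma_e<1/4$ and prove no privacy guarantee. We develop a Filtered and Masked Primal-dual algorithm, called FMP, which may be perturbed in every round and has the rate
$$\mathcal O\big((M(\sqrt\gamma+\sigma_e+\bar h)+\sigma_r)/T\big)$$
for all message and gradient noise levels $\sigma_e,\sigma_r$. Here $\bar h\ge0$ is the average depth of user-chosen groups of agents, inside which non-diminishing masks hide the objectives perfectly, up to their sum. We also prove a lower bound for all randomized first-order protocols, showing that the cost $\bar h$ is unavoidable when the groups have comparable depths. In particular, revealing only the global objective takes $\Theta(M\operatorname{diam}(\mathcal G)/\epsilon)$ rounds on every graph $\mathcal G$.

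## I. INTRODUCTION

In collaborative learning, power dispatch and resource allocation, agents minimize a sum of nonconvex costs by talking to their neighbors. The costs encode sensitive data and communication is expensive. An algorithm should therefore use few rounds and disclose little.

The round complexity is well understood when privacy is ignored. Primal-dual and tracking methods reach stationarity at a sublinear rate [2], [3]. With Chebyshev inner loops, $\mathcal O(M\sqrt\gamma/\epsilon)$ rounds suffice for a squared stationarity error $\epsilon$ [4], [5], and this order is optimal on worst-case graphs [4], [6]. Momentum can replace the inner loops [7]. For nonconvex problems with exact messages, a loopless rate of the same order follows from [8, Theorem 4.1].

Privacy changes the question. The work closest to ours is that of Ou and Lu [1], whose algorithm RPP perturbs messages and gradients by at most $\sigma_e$ and $\sigma_r$ times the latest step length. Their main theorem gives the rate $\mathcal O(M\gamma^2/T)$ when $\sigma_e<1/4$ and the increments of the noise are also bounded. Their accelerated variant, RPP-CA, injects noise only at the start of each inner loop. In both methods the noise must vanish, and what it conceals is not quantified.

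Formal guarantees exist in other settings. Zero-sum function sharing protects polynomial coefficients of convex costs [9]. Correlated noise gives differential privacy at some loss of accuracy [10]. The primal-dual scheme analyzed in [11] still discloses the gradient differences of individual nodes. Secure aggregation hides the terms of a sum [12], [13], but neighborhood sums can permit reconstruction [14], and general secure compilers have a diameter-dependent overhead [15]. We know of no earlier tight bound on the rounds needed to optimize while revealing only sums of objectives.

We propose the *Filtered and Masked Primal-dual algorithm (FMP)*. It communicates a fast momentum variable, evaluates gradients at a moving average of that variable, and aggregates masked gradients within groups. The contributions are as follows.

1) FMP has the rate $\mathcal O((M(\sqrt\gamma+\sigma_e+\bar h)+\sigma_r)/T)$ with one round per iteration. For $\bar h=0$, which is the setting of [1], this replaces $\gamma^2$ by $\sqrt\gamma$ and removes both the bound on $\sigma_e$ and the conditions on increments. Persistent noise adds an error floor that does not depend on the graph.

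2) Non-diminishing masks give perfect privacy up to group sums, for arbitrary smooth objectives, without loss of accuracy.

3) On every graph, FMP keeps the optimal $\mathcal O(M\sqrt\gamma/\epsilon)$ rounds and $\mathcal O(M/\epsilon)$ gradient evaluations with $\sigma_e$ as large as $\sqrt\gamma$, $\sigma_r$ as large as $M\sqrt\gamma$, and groups that each contain a ball of radius $\sqrt\gamma$. See Table I.

4) On every graph, any protocol that is private for groups of depth $h$ needs $\Omega(Mh/\epsilon)$ rounds. Hence the complexity $\mathcal O(M\sqrt\gamma/\epsilon)$ is in general incompatible with revealing only the global objective.

| Method | Rounds | Gradients per node | Message noise covered | Proved privacy |
|---|---|---|---|---|
| xFILTER [4], ADAPD-OG-MC [5] | $M\sqrt\gamma/\epsilon$ | $M/\epsilon$ | none | none |
| DSMT [8], exact gradients | $M\sqrt\gamma/\epsilon$ | $M\sqrt\gamma/\epsilon$ | none | none |
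| RPP [1] | $M\gamma^2/\epsilon$ | $M\gamma^2/\epsilon$ | $\sigma_e<1/4$ | none |
| RPP-CA [1] | $M\sqrt\gamma/\epsilon$ | $M/\epsilon$ | $\sigma_e<1/4$, outer loop only | none |
| **FMP** | $M\sqrt\gamma/\epsilon$ | $M/\epsilon$ | $\sigma_e\le\sqrt\gamma$, every round | perfect, up to group sums |

*Table I: Orders of complexity. The last row is Proposition 1.*

Section II formulates the problem and Section III develops FMP. Section IV states its convergence and privacy guarantees, Section V gives the lower bound, and Section VI concludes. The proofs are in the Appendix.

*Notations:* For $\mathbf x=(x_1^{\mathsf T},\dots,x_N^{\mathsf T})^{\mathsf T}\in\mathbb R^{Nd}$, let $\bar x$ be the mean of its blocks. We set $\mathbf J=\frac1N\mathbf 1\mathbf 1^{\mathsf T}\otimes\mathbf I_d$, $\bar{\mathbf x}=\mathbf J\mathbf x$, $\mathbf x_\perp=\mathbf x-\bar{\mathbf x}$ and $\|\mathbf x\|_{\mathbf L}^2=\mathbf x^{\mathsf T}\mathbf L\mathbf x$. Sequences vanish at negative indices. For a sequence $a$, we write
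$$\|a\|_T^2=\sum_{k=0}^T\|a^k\|^2,\qquad (qa)^k=a^{k-1},\qquad D=1-q.$$
Graph distance is denoted by $\operatorname{dist}$.

## II. PROBLEM FORMULATION

Consider a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N\ge2$ nodes, in which node $i$ has neighbors $\mathcal N_i$ and owns $f_i:\mathbb R^d\to\mathbb R$. The goal is to solve
$$\min_{x\in\mathbb R^d}\ f(x)=\sum_{i=1}^Nf_i(x).\tag{1}$$
Let $\tilde f(\mathbf x)=\sum_if_i(x_i)$. The following assumptions are those of [1].

**Assumption 1.** Every $\nabla f_i$ exists and is $M$-Lipschitz.

**Assumption 2.** The value $f^*=\inf f$ is finite.

**Assumption 3.** $\mathbf L=\mathbf P\otimes\mathbf I_d$, where $\mathbf P=(p_{ij})$ is symmetric and positive semidefinite, has null space $\operatorname{span}\{\mathbf 1\}$, and satisfies $p_{ij}=0$ for distinct nonadjacent $i,j$. It is scaled so that its positive eigenvalues lie in $[1/\gamma,1]$.

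We fix $\Delta>0$ such that
$$f(0)-f^*+\|\nabla\tilde f(\mathbf 0)\|^2/M\le\Delta,\tag{2}$$
and denote by $\mathcal F(M,\Delta)$ the instances $(f_1,\dots,f_N)$ satisfying Assumption 1 and (2). The number $\Delta$ plays the role of $C_1$ in [1, Theorem 1]. Accuracy is measured by
$$\operatorname{Gap}(\mathbf x)=\frac1N\Big\|\sum_{i=1}^N\nabla f_i(x_i)\Big\|^2+M^2\|\mathbf x_\perp\|^2 .$$

## III. ALGORITHM DEVELOPMENT

Momentum speeds up consensus, but it creates lightly damped oscillations that noise can excite. We let an internal variable $\mathbf w$ oscillate, and obtain the decision $\mathbf x$ from it by averaging.

Let $\alpha>0$, $\theta\in(0,1)$ and $\beta=\frac{1-\theta}{1+\theta}$. Starting from $\mathbf w^0=\boldsymbol\mu^0=\mathbf v^0=\mathbf x^0=\mathbf 0$, for $k\ge0$,
$$\mathbf y^k=\mathbf w^k+\mathbf e^k,\tag{3}$$
$$\mathbf w^{k+1}=\mathbf w^k+\beta(\mathbf w^k-\mathbf w^{k-1})-\frac{\alpha(\mathbf g^k+\mathbf r^k)+(1+\frac\theta2)\mathbf L\mathbf y^k+\boldsymbol\mu^k}{1+\theta},\tag{4}$$
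$$\boldsymbol\mu^{k+1}=\boldsymbol\mu^k+\theta\mathbf L\mathbf y^k,\tag{5}$$
$$\mathbf v^{k+1}=\beta\mathbf v^k+(1-\beta)\mathbf w^{k+1},\qquad\mathbf x^{k+1}=\beta\mathbf x^k+(1-\beta)\mathbf v^{k+1}.\tag{6}$$
Here $\mathbf g^k$ is a gradient estimate, specified below, and $\mathbf e^k,\mathbf r^k$ are perturbations.

- **Primal update (4):** a heavy-ball step on an augmented Lagrangian. Momentum replaces the Chebyshev loop, as in [7], [8].
- **Dual update (5):** a slow ascent step that absorbs the differences between local gradients.
- **Filtering (6):** the first average removes the oscillations, and the second shortens the steps of $\mathbf x$. Averaged query points are also used in primal averaging [16].

### A. Distributed Implementation

Node $i$ sends $y_i^k$ to its neighbors and forms $\sum_jp_{ij}y_j^k$. The rest of (3)–(6) is local. As in [1], $\mathbf e^k$ perturbs the vector multiplied by $\mathbf L$ and $\mathbf r^k$ perturbs the gradient. The algorithm never subtracts them, and they may be random or adversarial.

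**Assumption 4.** We have $\mathbf e^0=\mathbf r^0=\mathbf 0$, and there are $\sigma_e,\sigma_r,\nu_e,\nu_r\ge0$ such that, for every $T\ge1$,
$$\|\mathbf e\|_T\le\sigma_e\|D\mathbf x\|_T+\nu_e\sqrt T,\qquad\|\mathbf r\|_T\le\sigma_r\|D\mathbf x\|_T+\nu_r\sqrt T.$$

The conditions $\|e_i^k\|\le\sigma_e\|x_i^k-x_i^{k-1}\|$ and $\|r_i^k\|\le\sigma_r\|x_i^k-x_i^{k-1}\|$ of [1] imply Assumption 4 with $\nu_e=\nu_r=0$. Positive $\nu_e,\nu_r$ allow persistent noise. We set $\nu=\nu_r+5M\nu_e$.

### B. Privacy Protection Mechanism

Partition $\mathcal V$ into *groups*. Each group $S$ has a root and a spanning tree whose paths to the root are shortest paths of $\mathcal G$. Let $h_S$ be the depth of this tree and $S(i)$ the group of node $i$. Define
$$\bar h=\frac1N\sum_{i}h_{S(i)},\qquad f_S=\frac1{|S|}\sum_{i\in S}f_i,\qquad x_S^k=\frac1{|S|}\sum_{i\in S}x_i^k.$$

Gradients are sampled at multiples of a period $n$. They are hidden by the pairwise masks of secure aggregation [12], [13]. Fix a *key graph* $\mathcal K$ on $\mathcal V$ whose edges lie within groups. For each sampling time $k$ and each edge $\{i,j\}$ of $\mathcal K$, the endpoints share an independent key $s_{ij}^k=-s_{ji}^k$, uniform on $(\mathbb R/\Lambda_k\mathbb Z)^d$, where
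$$\Lambda_k=4\sqrt N(k+1)(\sqrt{M\Delta}+\nu).$$
Neighbors can exchange a key over their link in round $k$. Keys of non-neighbors, if any are used, are shared beforehand.

At a sampling time $k$, each group with $|S|\ge2$ starts four tree passes of $h_S$ rounds each. The first two compute and distribute $x_S^k$. The third adds up the masked gradients
$$z_i^k=\nabla f_i(x_S^k)+\sum_{j:\{i,j\}\in\mathcal K}s_{ij}^k\pmod{\Lambda_k}.\tag{7}$$
The keys cancel in the total. The root takes its representative in $[-\Lambda_k/2,\Lambda_k/2)^d$, divides by $|S|$, and distributes the result in the fourth pass. A singleton group simply evaluates its own gradient.

Node $i$ uses the most recent result as $g_i^k$. Put $\tau_i=4h_{S(i)}$ and $[k]=n\lfloor k/n\rfloor$. We will show that the sums never wrap around, so that, with $S=S(i)$,
$$g_i^k=\nabla f_S\big(x_S^{[k-\tau_i]}\big)\ \text{ for }k\ge\tau_i,\qquad g_i^k=0\ \text{ for }k<\tau_i.\tag{8}$$

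> **Algorithm 1: FMP**
>
> **Parameters:** $\alpha,\theta,n,\mathbf P$, the groups, and $\mathcal K$.
>
> **Initialization:** all variables are zero.
>
> **For** $k\ge0$, each node $i$:
> 1. starts a group aggregation at $x_i^k$ if $n$ divides $k$;
> 2. sends, in a single round, $y_i^k$ and the messages of the aggregations in progress;
> 3. updates $w_i,\mu_i,v_i,x_i$ by (4)–(6).

Nodes do not wait for an aggregation to finish. A link carries at most four $d$-vectors per round in each direction, and only one if all groups are singletons.

### C. Design of the Groups

Suitable groups exist at every scale. Given an integer $\ell\ge1$, choose a maximal set of roots at pairwise distances greater than $2\ell$. Assign each node to its nearest root, breaking ties by the smallest index. All nodes on a shortest path from $i$ to its root are then assigned to that root, so the required trees exist. Each group has depth at most $2\ell$ and contains the ball of radius $\ell$ around its root. In particular, it has at least $\min\{N,\ell+1\}$ members.

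## IV. CONVERGENCE ANALYSIS

We use a small-gain argument, in the spirit of [17], [18]. Define the filter
$$F=\frac{2\theta}{(1+\theta)-(1-\theta)q},$$
so that (6) reads $\mathbf v=F\mathbf w$ and $\mathbf x=F\mathbf v$. In Lemmas 1–3 we fix $T\ge1$ and suppose that Assumptions 1–3 hold, that (8) holds for $k\le T$, and that
$$\alpha=\frac{\theta^2}{4M},\qquad 0<\theta\le\frac1{12\max\{\sqrt\gamma,\bar h\}}.\tag{9}$$
The perturbations in these lemmas are arbitrary.

The first lemma shows that message noise reaches the filtered variables with gain at most five, whatever the graph.

**Lemma 1.** *With $U=\|FD(\mathbf g+\mathbf r)\|_T/(100\theta)$,*
$$M\|\mathbf v_\perp\|_T\le U+5M\|\mathbf e\|_T,\qquad\sqrt\gamma M\|\mathbf L^{1/2}\mathbf v\|_T\le U+5\sqrt\gamma M\|\mathbf e\|_T.$$

Next we separate the effects of delay, disagreement and sampling by writing $\mathbf g=\mathbf a+\mathbf b+\mathbf o$. For $k\ge\tau_i$ and $S=S(i)$, let
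$$a_i^k=\nabla f_S(\bar x^{k-\tau_i}),\qquad b_i^k=\nabla f_S(x_S^{k-\tau_i})-a_i^k,$$
and let both vanish for $k<\tau_i$. Put $\mathbf c^k=\mathbf 1\otimes\frac1N\nabla f(\bar x^k)$ and
$$Z=\sqrt{M\Delta/\theta},\quad X=M\|\mathbf x_\perp\|_T,\quad V=\tfrac M\theta\|D\bar{\mathbf x}\|_T,\quad E=\|\mathbf r+\mathbf o\|_T+5M\|\mathbf e\|_T.$$

**Lemma 2.** *The gradient estimates satisfy*
$$\|\mathbf b\|_T\le X,\qquad\|\mathbf o\|_T\le(n-1)M\|D\mathbf x\|_T,\tag{10}$$
$$\|FD\mathbf a\|_T\le\theta(Z+V),\qquad\|FD\mathbf c\|_T\le\theta(Z+V),\tag{11}$$
$$\|\mathbf J\mathbf a-\mathbf c\|_T\le V/3+Z/\sqrt3.\tag{12}$$

Together with the descent of $f$ along $\bar x^k$, these bounds control the trajectory in terms of the total perturbation $E$.

**Lemma 3.** *We have*
$$\sum_{k=0}^T\operatorname{Gap}(\mathbf x^k)\le40(Z+E)^2,\qquad M\|D\mathbf x\|_T\le3\theta(Z+E),\tag{13}$$
$$\sqrt\gamma M\|\mathbf L^{1/2}\mathbf x\|_T\le\tfrac1{20}(Z+E)+5\sqrt\gamma M\|\mathbf e\|_T.\tag{14}$$

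The factor $\theta$ in (13) lets us absorb relative noise of any size. We choose
$$\Gamma=\sqrt\gamma+\bar h+5\sigma_e+\frac{\sigma_r}M,\qquad\theta=\frac1{12\Gamma},\qquad\alpha=\frac{\theta^2}{4M},\qquad n=\lceil\Gamma\rceil.\tag{15}$$

**Theorem 1.** *Suppose Assumptions 1–4 and (2) hold, and run FMP with the parameters (15). Then (8) holds for all values of the keys, and for every $T\ge1$,*
$$\frac1T\sum_{k=1}^T\operatorname{Gap}(\mathbf x^k)\le\frac{3840\,\big(M(\sqrt\gamma+\bar h+5\sigma_e)+\sigma_r\big)\Delta}{T}+320\,\nu^2.\tag{16}$$
*If $\nu=0$, then also*
$$\frac1T\sum_{k=1}^T\gamma M\|\mathbf x^k\|_{\mathbf L}^2\le\frac{12(1+3\sigma_e)^2\,\Gamma\Delta}{T}.\tag{17}$$

The error in [1, Theorem 1] is the first term of $\operatorname{Gap}$ plus $\rho\|\mathbf x\|_{\mathbf L}^2$, with $\rho=\mathcal O(\gamma M)$. Thus (16) and (17) improve that theorem in its own measure. Note also that $\sigma_r$ is added to $M\sqrt\gamma$ here, whereas the parameter rules of [1] multiply it by the network factor.

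We turn to privacy. A coalition $\mathcal C\subseteq\mathcal V$ follows the protocol and pools its information. We let it observe its own objectives and keys, all variables in (3)–(6) at *all* nodes, all $z_i^k$, and the randomness behind $\mathbf e$ and $\mathbf r$. This determines every transmitted message except the keys exchanged between two nodes outside $\mathcal C$.

**Theorem 2.** *In the setting of Theorem 1, let the perturbations be produced by a fixed rule from the history of (3)–(6) and from randomness independent of the keys. Suppose two instances in $\mathcal F(M,\Delta)$ have the same $f_i$ for $i\in\mathcal C$, and the same sum of objectives over each connected component of $\mathcal K-\mathcal C$. Then the observations of $\mathcal C$ over the whole run have the same distribution under both instances.*

For example, if $\mathcal K$ is complete on each group, any coalition learns at most the sum of the remaining objectives in each group. These sums themselves are not protected. The guarantee does not weaken as $T$ grows.

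**Proposition 1.** *In the setting of Theorem 1, let $\nu=0$ and $0<\epsilon\le M\Delta$. FMP attains an average gap of at most $\epsilon$ with $\mathcal O(\Gamma M\Delta/\epsilon)$ rounds and $\mathcal O(M\Delta/\epsilon)$ gradient evaluations per node. If $\sigma_e\le\sqrt\gamma$, $\sigma_r\le M\sqrt\gamma$, and the groups are those of Section III-C with $\ell=\lceil\sqrt\gamma\rceil$, the number of rounds is $\mathcal O(\sqrt\gamma M\Delta/\epsilon)$.*

This follows from (16), since $T$ iterations use at most $1+T/n$ gradients per node, and $\Gamma\le11\sqrt\gamma$ in the second case.

## V. COMMUNICATION LOWER BOUND

We now show that the dependence on group depth is forced by privacy.

A *protocol* runs for $R$ synchronous rounds. In each round, every node makes at most $Q$ adaptive queries to its oracle $x\mapsto(f_i(x),\nabla f_i(x))$ and then sends arbitrary messages to its neighbors. The nodes know the graph and have random tapes, which are independent of the instance but may be arbitrarily correlated. The *view* of a node consists of its tape, its oracle answers and the messages it receives. Its actions are measurable functions of its view so far, defined for all possible views.

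Outputs are counted as queries. A protocol is *$\epsilon$-accurate* if, on every instance in $\mathcal F(M,\Delta)$, with probability at least $1/2$ some node queries a point with $\frac1N\|\nabla f(x)\|^2\le\epsilon$. Up to a constant, this is weaker than a small gap. Indeed, smoothness and $\sum_{i,j}\|x_i-x_j\|^2=2N\|\mathbf x_\perp\|^2$ give
$$\frac1{N^2}\sum_{j=1}^N\|\nabla f(x_j)\|^2\le4\operatorname{Gap}(\mathbf x).\tag{18}$$

A protocol is *$(\kappa,\delta)$-private* for a given partition if
$$\Pr\nolimits_I(\text{view of }i\in\mathcal A)\le e^\kappa\Pr\nolimits_{I'}(\text{view of }i\in\mathcal A)+\delta$$
for every node $i$, every measurable $\mathcal A$, and all $I,I'\in\mathcal F(M,\Delta)$ with the same $f_i$ and the same group sums. By Theorem 2, FMP is $(0,0)$-private if each group is connected in $\mathcal K$ and remains so after any one node is deleted.

The hard instance adapts the chain functions of [19], and divides odd and even links between nodes as in [20], [4]. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. For $x=(x_{(1)},\dots,x_{(K)})\in(\mathbb R^m)^K$ and $u_1,\dots,u_K\in\mathbb R^m$, define
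$$\rho_k(x)=\frac{x_{(k)}}{\sqrt{1+\|x_{(k)}\|^2}},\qquad\Psi_0=1,\qquad\Psi_k(x)=\psi(\langle u_k,\rho_k(x)\rangle),$$
$$\varphi_k(x;u)=-4\Psi_{k-1}(x)\big(2+\langle u,\rho_k(x)\rangle\big),\qquad\Phi(x)=\tfrac12\|x\|^2+\sum_{k=1}^K\varphi_k(x;u_k).$$
We call $\varphi_k$ the $k$-th *link*.

**Lemma 4.** *Let $1\le\|u_k\|\le2$ for all $k$.*

*(i) $\Phi(0)-\inf\Phi\le16K$.*

*(ii) If $\langle u_K,\rho_K(x)\rangle<\frac12$, then $\|\nabla\Phi(x)\|\ge\frac16$.*

*(iii) If $0\le c_k\le3$ and $\|u_k'\|\le4$, then $\frac12\|x\|^2+\sum_kc_k\varphi_k(x;u_k')$ is $L_0$-smooth for an absolute constant $L_0$, and its gradient at $0$ has norm at most $48$.*

The new step is to give each holder of link $k$ a noisy copy of $u_k$, with noises that sum to zero in each group. A node that advances along the chain before hearing from distant holders must make a query correlated with these noises. Privacy forbids such a correlation. The test is related to the tracing attacks of [21].

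**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Fix any connected graph and any partition into groups. Let $h\ge1$ be an integer, and let $\pi_h$ be the fraction of nodes in groups of depth at least $h$. For all $Q\ge1$, $\kappa\ge0$ and $0<\epsilon\le c_0\pi_hM\Delta$, there is a dimension $d$ in which every $\epsilon$-accurate, $(\kappa,\frac1{4N})$-private protocol has*
$$R\ge c_0\,h\pi_h\,\frac{M\Delta}{\epsilon}.$$

When the depths are comparable, $\max_hh\pi_h$ is of order $\bar h$. In general $\bar h=\sum_{h\ge1}\pi_h$, so the two differ by at most a factor $1+\ln\max_Sh_S$.

**Proposition 2.** *Let $0<\epsilon\le c_0M\Delta$. On every connected graph, the optimal number of rounds of $\epsilon$-accurate, $(0,0)$-private protocols, in the worst case over $d$, is*

*(i) $\Theta(hM\Delta/\epsilon)$ if all depths lie in $[h,2h]$ for an integer $h\ge\sqrt\gamma$;*

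*(ii) $\Theta(\operatorname{diam}(\mathcal G)M\Delta/\epsilon)$ if $\mathcal V$ is a single group.*

The upper bound in (ii) is also attained by gradient descent with secure aggregation on a spanning tree, so the new part of (ii) is its optimality. Bounded-degree expanders have $\gamma=\mathcal O(1)$ and diameter $\Omega(\log N)$. On these graphs, no protocol that uses $\mathcal O(\sqrt\gamma M\Delta/\epsilon)$ rounds can reveal only the global objective.

## VI. CONCLUSIONS

FMP reaches stationarity at a rate in which the network, the perturbations and the privacy groups contribute additively. It retains the optimal communication complexity under noise levels that grow with $\sqrt\gamma$, and it hides the objectives perfectly up to group sums. For groups of comparable depths, the cost of this privacy is optimal on every graph. We do not claim that the dependence on $\sigma_e$ and $\sigma_r$ is optimal. The results are theoretical: the constants are not tuned, the masks use exact real arithmetic, and the lower bound requires high dimension.

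## VII. APPENDIX

We use the following standard fact. If a rational function $H(q)$ has no pole in $|q|\le1$, then
$$\|Ha\|_T\le\max_{|q|=1}|H(q)|\,\|a\|_T.$$
It follows by truncating $a$ after time $T$ and applying Parseval's identity.

Let $A=(1-q)+\theta(1+q)$ and $B=(1-q)+\frac\theta2(1+q)$, so that $F=2\theta/A$. By conjugate symmetry it suffices to consider $q=e^{-\mathrm i\phi}$ with $\phi\in[0,\pi]$. With $s=2\sin\frac\phi2$ and $c=\cos\frac\phi2$,
$$1-q=e^{-\mathrm i\phi/2}\,\mathrm is,\qquad A=e^{-\mathrm i\phi/2}(\mathrm is+2\theta c),\qquad B=e^{-\mathrm i\phi/2}(\mathrm is+\theta c).\tag{19}$$
Since $|A|^2=s^2+4\theta^2c^2=4\theta^2+(1-\theta^2)s^2$, on the unit circle
$$|F|\le1,\qquad|FD|\le2\theta,\qquad|FB|\le2\theta.\tag{20}$$
Moreover, $1-F=\frac{1-\theta}{2\theta}FD$, and the impulse response $(1-\beta)\beta^k$ of $F$ has squared $\ell_2$ norm $\frac{1-\beta}{1+\beta}=\theta$.

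### A. Proof of Lemma 1

The updates (4) and (5) read
$$AD\mathbf w=-q\big[\alpha(\mathbf g+\mathbf r)+(1+\tfrac\theta2)\mathbf L\mathbf y+\boldsymbol\mu\big],\qquad D\boldsymbol\mu=\theta q\mathbf L\mathbf y.\tag{21}$$
Apply $FD$ to the first equation and use $(1+\frac\theta2)D+\theta q=B$. On an eigenspace of $\mathbf L$ with eigenvalue $\lambda\in[1/\gamma,1]$, this gives
$$\chi_\lambda\mathbf v=-q\big[\alpha FD(\mathbf g+\mathbf r)+\lambda FB\mathbf e\big],\qquad\chi_\lambda=AD^2+\lambda qB.\tag{22}$$

We first bound $\chi_\lambda$ on the unit circle. By (19),
$$|\chi_\lambda|^2=s^2(\lambda-s^2)^2+\theta^2c^2(\lambda-2s^2)^2.$$
If $s^2\le\lambda/4$ or $|s^2-\lambda|\le\lambda/4$, then $|\lambda-2s^2|\ge\lambda/2$ and $c^2=1-s^2/4\ge11/16$, so $c\ge4/5$. Otherwise $s\ge\sqrt\lambda/2\ge6\theta$ and $|\lambda-s^2|\ge\lambda/4$. In all cases,
$$|\chi_\lambda|\ge\tfrac25\theta\lambda.\tag{23}$$

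Next, the substitution $q=\frac{1-t}{1+t}$ maps $\operatorname{Re}t>0$ onto $|q|<1$ and gives
$$(1+t)^3\chi_\lambda=(8-2\lambda)t^3+(8-\lambda)\theta t^2+2\lambda t+\lambda\theta.$$
The coefficients are positive and $(8-\lambda)\theta\cdot2\lambda>(8-2\lambda)\lambda\theta$. By the Routh–Hurwitz criterion, all roots have negative real part. Together with (23), this shows that $\chi_\lambda$ has no zero in $|q|\le1$.

By (9), (20) and (23), on the unit circle,
$$\sqrt{\gamma\lambda}\,\frac{M\alpha}{|\chi_\lambda|}\le\frac{5\theta}8\sqrt{\frac\gamma\lambda}\le\frac{5\theta\gamma}8\le\frac1{100\theta},\qquad\frac{\lambda|FB|}{|\chi_\lambda|}\le5.$$
The eigenspaces are orthogonal and $1\le\sqrt{\gamma\lambda}\le\sqrt\gamma$. Applying these gains to the two terms of (22) proves both inequalities. ∎

### B. Proof of Lemma 2

Each $f_S$ is $M$-smooth, and Jensen's inequality gives $\sum_S|S|\,\|x_S^k-\bar x^k\|^2\le\|\mathbf x_\perp^k\|^2$. A delay does not increase $\|\cdot\|_T$, so $\|\mathbf b\|_T\le X$. In the same way, $\|\mathbf o\|_T^2\le M^2\sum_{k\le T}\|\mathbf x^k-\mathbf x^{[k]}\|^2$. Since $\|\mathbf x^k-\mathbf x^{[k]}\|\le\sum_{j=0}^{n-2}\|(D\mathbf x)^{k-j}\|$, Minkowski's inequality completes (10).

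By Jensen's inequality and (2),
$$\sum_i\|\nabla f_{S(i)}(0)\|^2\le\theta Z^2,\qquad\|\mathbf c^0\|^2\le\theta Z^2.\tag{24}$$
The sequence $Da_i$ is the sum of an impulse $\nabla f_{S(i)}(0)$ at time $\tau_i$ and a sequence whose $k$-th term has norm at most $M\|(D\bar x)^{k-\tau_i}\|$. After filtering by $F$, the impulses contribute at most $\sqrt\theta\cdot\sqrt\theta Z$ in total, and the remainders at most $M\|D\bar{\mathbf x}\|_T=\theta V$. The same argument applies to $\mathbf c$, because $f/N$ is $M$-smooth. This proves (11).

Finally, $\sum_if_{S(i)}=f$ and $\bar x^j=0$ for $j\le0$. Hence every block of $\mathbf J\mathbf a^k-\mathbf c^k$ equals
$$\frac1N\sum_i\big[\nabla f_{S(i)}(\bar x^{k-\tau_i})-\nabla f_{S(i)}(\bar x^k)\big]-\frac1N\sum_{i:\tau_i>k}\nabla f_{S(i)}(0).$$
Since $\|(1-q^{\tau_i})\bar x\|_T\le\tau_i\|D\bar x\|_T$, the first sum contributes at most $4\bar h\theta V$ to $\|\mathbf J\mathbf a-\mathbf c\|_T$. By the Cauchy–Schwarz inequality and (24), the squared contribution of the second is at most
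$$\sum_{k\ge0}\frac{|\{i:\tau_i>k\}|}N\,\theta Z^2=4\bar h\theta Z^2.$$
As $4\bar h\theta\le\frac13$, (12) follows. ∎

### C. Proof of Lemma 3

*Disagreement.* Let $Y=M\|\mathbf v_\perp\|_T$. Since $\mathbf x=F\mathbf v$, (20) gives $X\le Y$ and $M\|D\mathbf x_\perp\|_T\le2\theta Y$. By (10), (11) and (20),
$$U\le\tfrac1{100}\big(Z+V+2Y+2\|\mathbf r+\mathbf o\|_T\big).\tag{25}$$
Lemma 1 then gives $Y\le\frac1{100}(Z+V+2Y)+E$, that is,
$$Y\le(Z+V+100E)/98.\tag{26}$$

*Average.* We have $\mathbf J\mathbf L=0$ and $\mathbf J\boldsymbol\mu^k=0$. Multiplying the first equation of (21) by $\mathbf J$ and using $\mathbf x=F^2\mathbf w$ yields
$$\bar{\mathbf x}^{k+1}=\bar{\mathbf x}^k-\eta\mathbf m^k,\qquad\mathbf m=F^3\mathbf J(\mathbf g+\mathbf r),\qquad\eta=\frac\alpha{2\theta}=\frac\theta{8M}.$$
With $W=\|\mathbf m\|_T$, this gives $V\le W/8$. Also,
$$\mathbf m-\mathbf c=F^3(\mathbf J\mathbf a-\mathbf c)+F^3\mathbf J(\mathbf b+\mathbf o+\mathbf r)-(1+F+F^2)\tfrac{1-\theta}{2\theta}FD\mathbf c.$$
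Lemma 2, (20) and (26) therefore imply
$$\|\mathbf m-\mathbf c\|_T\le\frac V3+\frac Z{\sqrt3}+Y+E+\frac32(Z+V)\le2.1(Z+E)+\frac W4.\tag{27}$$

*Descent.* Since $f$ is $NM$-smooth,
$$f(\bar x^{k+1})\le f(\bar x^k)-\eta\langle\mathbf c^k,\mathbf m^k\rangle+\tfrac{M\eta^2}2\|\mathbf m^k\|^2.$$
Sum over $k=0,\dots,T$, expand the inner product by polarization, and use $2\Delta/\eta=16Z^2$ and (27). This gives
$$\|\mathbf c\|_T^2+(1-M\eta)W^2\le16Z^2+\|\mathbf m-\mathbf c\|_T^2\le25(Z+E)^2+W^2/8.$$
As $M\eta\le1/96$, we get $\|\mathbf c\|_T\le5(Z+E)$ and $W\le5.4(Z+E)$. Hence $V\le0.7(Z+E)$ and, by (26), $X\le Y\le1.1(Z+E)$.

*Conclusion.* The first term of $\operatorname{Gap}(\mathbf x^k)$ is $\|\mathbf J\nabla\tilde f(\mathbf x^k)\|^2$, and $\|\mathbf J\nabla\tilde f(\mathbf x^k)-\mathbf c^k\|\le M\|\mathbf x_\perp^k\|$. Thus
$$\sum_{k=0}^T\operatorname{Gap}(\mathbf x^k)\le(\|\mathbf c\|_T+X)^2+X^2\le40(Z+E)^2.$$
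Moreover, $M\|D\mathbf x\|_T\le\theta(V+2Y)\le3\theta(Z+E)$, which proves (13). Finally, (25) gives $U\le(Z+E)/20$, so (14) follows from Lemma 1 and $|F|\le1$. ∎

### D. Proof of Theorem 1

**(i) The rate.** The parameters (15) satisfy (9). Suppose first that (8) holds for $k\le T$. By Assumption 4, (10) and (13),
$$E\le\Big(\frac{\sigma_r}M+5\sigma_e+n-1\Big)M\|D\mathbf x\|_T+\nu\sqrt T\le2\Gamma\cdot3\theta(Z+E)+\nu\sqrt T.$$
Since $6\Gamma\theta=\frac12$, we obtain
$$Z+E\le2(Z+\nu\sqrt T).\tag{28}$$
Substituting into (13) and using $Z^2=12\Gamma M\Delta$ proves (16). If $\nu=0$, then (13), (14) and (28) give
$$\sqrt\gamma M\|\mathbf L^{1/2}\mathbf x\|_T\le\big(\tfrac1{20}+15\sqrt\gamma\,\theta\sigma_e\big)2Z\le(1+3\sigma_e)Z,$$
which proves (17).

**(ii) No wrap-around.** We use induction on the sampling time $k$. Suppose all earlier samples are decoded correctly. Nontrivial groups have delay at least four, so (8) holds through time $k$. For $k\ge1$, (13) and (28) with $T=k$ give
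$$M\|\mathbf x^k\|\le\sqrt k\,M\|D\mathbf x\|_k\le6\theta\sqrt k\,(Z+\nu\sqrt k)\le\sqrt{3kM\Delta}+\nu k/2.$$
The resulting bound is trivial for $k=0$. Therefore
$$\Big\|\sum_{i\in S}\nabla f_i(x_S^k)\Big\|\le\sqrt N\big(\sqrt{M\Delta}+M\|\mathbf x^k\|\big)<\Lambda_k/2,$$
and sample $k$ is decoded correctly, whatever the keys. ∎

### E. Proof of Theorem 2

Every component of $\mathcal K-\mathcal C$ lies in one group, so the two instances have the same group sums. Condition on the randomness behind the perturbations. By (8), all variables in (3)–(6), and hence all points $x_S^k$, are then the same for both instances and do not depend on the keys.

Condition also on the keys incident to $\mathcal C$. This fixes $z_i^k$ for $i\in\mathcal C$, identically for both instances.

Fix a sampling time $k$ and a component $\mathcal U$ of $\mathcal K-\mathcal C$ inside a nontrivial group $S$. Let $\mathbb T=(\mathbb R/\Lambda_k\mathbb Z)^d$. The map from the keys inside $\mathcal U$ to their contributions to (7) is a continuous homomorphism into the zero-sum subgroup of $\mathbb T^{\mathcal U}$. It is onto, as one sees by solving for the keys on a spanning tree, starting from the leaves. It therefore sends the uniform distribution to the uniform distribution.

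Consequently, $(z_i^k)_{i\in\mathcal U}$ is uniform among the vectors whose sum is $\sum_{i\in\mathcal U}\nabla f_i(x_S^k)$ plus a fixed combination of the conditioned keys. This sum is the same for both instances. Different pairs $(k,\mathcal U)$ use independent keys, so the joint distributions agree. ∎

### F. Proof of Lemma 4

**(i)** Each link of $\Phi$ takes values in $[-16,0]$.

**(ii)** Take the smallest $k$ with $b:=\langle u_k,\rho_k(x)\rangle<\frac12$, so that $\Psi_{k-1}(x)=1$. Write $u=u_k$, $\rho=\rho_k(x)$ and $s=\sqrt{1+\|x_{(k)}\|^2}\ge1$. The $k$-th block of $\nabla\Phi(x)$ is
$$s\rho-\frac\omega s(u-b\rho),\qquad\omega=4+4\psi'(b)\big(2+\langle u_{k+1},\rho_{k+1}(x)\rangle\big)\ge4,$$
where the second term of $\omega$ is absent if $k=K$. Since $\|\rho\|^2=1-s^{-2}$, its inner product with $\rho-u$ equals
$$s(\|\rho\|^2-b)+\frac\omega s\Big(\|u\|^2-b^2-\frac b{s^2}\Big).$$
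If $|b|\le\frac12$, the last bracket is at least $\frac14$, so the total is at least $s(1-b)\ge\frac12$. If $b<-\frac12$, the first term is at least $\frac12$ and the bracket is nonnegative. The claim follows from $\|\rho-u\|\le3$.

**(iii)** With $y=x_{(k)}$, the function $\langle u,\rho_k\rangle$ and its gradient are bounded by $\|u\|$. Its Hessian
$$-\frac{uy^{\mathsf T}+yu^{\mathsf T}+\langle u,y\rangle\mathbf I}{s^3}+\frac{3\langle u,y\rangle yy^{\mathsf T}}{s^5}$$
has norm at most $6\|u\|$. Hence the Hessian of each link is bounded by an absolute constant. Links of equal parity involve disjoint blocks, so $L_0$ does not depend on $K$ or $m$. At $x=0$ only the first link contributes to the gradient, with norm $4c_1\|u_1'\|\le48$. ∎

### G. Proof of Theorem 3

Write $\pi=\pi_h$ and $H=\lceil h/4\rceil$. Set
$$C_0=72(16L_0+48^2),\qquad c_0=\frac1{12C_0},\qquad K=\Big\lfloor\frac{\pi M\Delta}{C_0\epsilon}\Big\rfloor\ge12.$$
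Then $(K-1)H\ge c_0h\pi M\Delta/\epsilon$. We take $d=Km$, with $m$ chosen at the end, and derive a contradiction from $R\le(K-1)H$.

**(i) Distant holders.** Call the groups of depth at least $h$, and their nodes, *active*. An active group $S$ contains a shortest path of $\mathcal G$ of length $h$. List its members, beginning with this path, and label them alternately odd and even. Let $S_k$ be the members whose label is the parity of $k$. We say that they *hold* link $k$. Note that $|S_k|\ge|S|/3$.

The set $S_k$ has diameter at least $h-2$ in $\mathcal G$. So, for every active node $i$ that does not hold link $k$ and every active group $S$, we can fix $j(i,k,S)\in S_k$ whose distance from $i$ is at least $\max\{1,\frac h2-1\}\ge\frac h4$. Distances are integers, so this distance is at least $H$.

**(ii) A random instance.** Draw independent vectors $u_k$ and $\tilde\xi_{k,l}$ from $\mathcal N(0,\frac2m\mathbf I_m)$, for $k\le K$ and all holders $l$ of link $k$. For $l\in S_k$, put
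$$\xi_{k,l}=\tilde\xi_{k,l}-\frac1{|S_k|}\sum_{j\in S_k}\tilde\xi_{k,j},\qquad u_{k,l}=u_k+\xi_{k,l}.$$
Define $a>0$ by $\pi^2NM^2a^2=72L_0^2\epsilon$. Inactive nodes receive $f_l=0$. A node $l$ of an active group $S$ receives
$$f_l(x)=\frac{Ma^2}{L_0}\Big[\frac12\Big\|\frac xa\Big\|^2+\sum_{k:\,l\in S_k}\frac{|S|}{|S_k|}\,\varphi_k\Big(\frac xa;u_{k,l}\Big)\Big].$$
Links are affine in their second argument, and the $\xi_{k,l}$ sum to zero over $S_k$. Thus $f_S(x)=\frac{Ma^2}{L_0}\Phi(x/a)$ for every active group, regardless of the $\xi_{k,l}$. Below, for a query at $x$, the symbol $\rho_k$ means $\rho_k(x/a)$.

Let $\Omega_0$ be the event that $1\le\|u_k\|\le2$ and $\|\xi_{k,l}\|\le2$ for all $k,l$. By the law of large numbers, $\Pr(\Omega_0)\to1$ as $m\to\infty$. On $\Omega_0$, Lemma 4 shows that each $f_l$ is $M$-smooth and that the left side of (2) is at most $C_0K\epsilon/(\pi M)\le\Delta$. It also gives
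$$\langle u_K,\rho_K\rangle<\tfrac12\quad\Longrightarrow\quad\tfrac1N\|\nabla f(x)\|^2\ge2\epsilon.\tag{29}$$

**(iii) Test vectors.** For an active node $i$ that does not hold link $k$, define
$$\zeta_{i,k}=\sum_{S\text{ active}}|S_k|\,\xi_{k,j(i,k,S)}.$$
Let $l\in S_k$ satisfy $\operatorname{dist}(i,l)<H$. Then $l\ne j(i,k,S)$, so
$$\operatorname{Cov}(u_k+\zeta_{i,k},\,u_{k,l})=\frac2m\Big(1-|S_k|\cdot\frac1{|S_k|}\Big)\mathbf I_m=0.$$
The variables are jointly Gaussian. Hence $u_k+\zeta_{i,k}$ is independent of the collection consisting of all these nearby copies $u_{k,l}$, all Gaussian vectors with first index other than $k$, and the tapes.

Each of $u_k$, $\zeta_{i,k}$ and $u_k+\zeta_{i,k}$ is a centered isotropic Gaussian with coordinate variance at most $2N^2/m$. Its inner product with an independent vector of norm at most one therefore exceeds $\frac18$ in absolute value with probability at most
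$$\delta_m=2e^{-m/(256N^2)}.$$

**(iv) What locality implies.** Let $t_k=(k-1)H+1$. Besides the *true run*, consider a *censored run* with the same tapes, in which the oracles omit link $k$ in all rounds before $t_k$, for every $k$.

Before round $t_{k+1}$ of the censored run, link $k+1$ is absent. The vectors with first index $k$ thus enter only through $u_{k,l}$ at node $l$, and only from round $t_k$ on. Information travels one edge per round. So a query made by $i$ before round $t_{k+1}$ depends on these vectors only through the copies with $\operatorname{dist}(i,l)<H$. By (iii), the query is independent of $u_k+\zeta_{i,k}$. Also, since $R<t_K$, the whole censored run is independent of $u_K$.

Let $\Omega_1$ be the event that, in the censored run:

- every query satisfies $|\langle u_K,\rho_K\rangle|\le\frac18$;
- for every $k<K$, every query made before round $t_{k+1}$ by an active non-holder $i$ of link $k$ satisfies $|\langle u_k+\zeta_{i,k},\rho_k\rangle|\le\frac18$.

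A union bound gives $\Pr(\Omega_1^c)\le2NKRQ\delta_m$.

**(v) What privacy implies.** Let $\Omega_2$ be the event that, in the true run, every query of every active node $i$ satisfies $|\langle\zeta_{i,k},\rho_k\rangle|\le\frac18$ for all links $k$ that $i$ does not hold.

Fix $i$, and form a second instance by setting $\xi_{k,l}=0$ for all such $k$ and all $l$. This changes neither $f_i$ nor any group sum. On $\Omega_0$, both instances lie in $\mathcal F(M,\Delta)$. The run on the second instance is independent of the vectors $\zeta_{i,k}$, so in that run node $i$ violates the condition with probability at most $KRQ\delta_m$.

For each fixed value of the Gaussian vectors in $\Omega_0$, a violation is a measurable event of the view of $i$. We apply privacy to this event, integrate over $\Omega_0$, and sum over $i$ to obtain
$$\Pr(\Omega_0\cap\Omega_2^c)\le e^\kappa NKRQ\delta_m+\tfrac14.$$

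**(vi) The two runs coincide.** On $\Omega_1\cap\Omega_2$, we argue by induction over the queries in time order. If all earlier answers agree, then the next query, made by some node $i$ in round $t$, is at the same point in both runs.

A link omitted from its answer has an index $k+1\ge2$ with $t<t_{k+1}$. Node $i$ holds link $k+1$, so it does not hold link $k$. Therefore
$$\langle u_k,\rho_k\rangle=\langle u_k+\zeta_{i,k},\rho_k\rangle-\langle\zeta_{i,k},\rho_k\rangle\le\tfrac14.$$
Both $\psi$ and $\psi'$ vanish at this value, so the omitted link has zero value and zero gradient. The answers agree, which completes the induction.

Since $R\le KH$, we can choose $m$, depending only on $N,K,H,Q,\kappa$, so that $\Pr(\Omega_0\cap\Omega_1\cap\Omega_2)>\frac12$. On this event the instance lies in $\mathcal F(M,\Delta)$ and, by (29), no query of the true run has $\frac1N\|\nabla f(x)\|^2\le\epsilon$. This contradicts $\epsilon$-accuracy. ∎

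### H. Proof of Proposition 2

Both lower bounds follow from Theorem 3 with $\pi_h=1$. In (ii), the depth of the single group lies between $\operatorname{diam}(\mathcal G)/2$ and $\operatorname{diam}(\mathcal G)$.

For the upper bounds, run FMP with $\mathbf e=\mathbf r=0$ and with $\mathcal K$ complete on each group, and let the nodes output their iterates. Theorem 2 gives privacy. Theorem 1 and (18) give $\epsilon$-accuracy in $\mathcal O((\sqrt\gamma+\bar h)M\Delta/\epsilon)$ rounds, which proves (i).

In (ii), all nodes use the same $g_i^k$, so their states remain equal and $\mathbf L\mathbf y^k=0$. The iterates are therefore unchanged if $\mathbf L$ is replaced by $\mathbf I-\mathbf J$. The proof of Theorem 1 does not use the sparsity of $\mathbf L$, so we may choose the parameters, and apply the theorem, with $\gamma=1$. ∎
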